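\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Hbb}{\mathbb{H}}
\newcommand{\Xbb}{\mathbb{X}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\vv}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{model}{Model}
\newtheorem{assumption}{Assumption}

\title{$L^2$-posterior contraction for Gaussian and non-Gaussian series priors in random design regression: a sharp tail threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
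\maketitle

\begin{abstract}
Rosa recently showed that Gaussian process posteriors in random design regression contract in the integrated $L^2$ norm at every positive smoothness level. We strengthen that theorem and determine how far it extends beyond Gaussian priors. Take an untruncated Karhunen--Lo\`eve expansion with embedding exponent $\tau<1$ and independent coefficients with tails $e^{-c|z|^q}$. If $q>2\tau$, the posterior contracts in $L^2$ at the rate given by the prior mass of $L^2$ balls. The regression function may be unbounded, and the errors need only finitely many moments, two when $q=2$. The threshold is sharp: for every $q<2\tau$ there is a H\"older continuous regression function for which, along a subsequence of sample sizes, the posterior contracts in the empirical norm and diverges polynomially in $L^2$. Below the threshold we identify the exact worst-case exponent in terms of the prior mass rate. In particular, Laplace priors of regularity $\alpha$ in dimension $d$ attain their white noise rates, for all Sobolev kernels and eigenbases, if and only if $\alpha\ge d/2$. For uniformly bounded bases there is no threshold, and an untruncated Cauchy series adapts in $L^2$ to every positive Sobolev smoothness, up to a logarithmic factor.
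\end{abstract}

\tableofcontents

\section{Introduction}

Our subject is Bayesian estimation of a regression function from randomly located observations.

\begin{model}
The data $\Xbb^n=(x_i,y_i)_{i=1}^n$ are i.i.d.\ in $\XX\times\RR$, the covariates have law $\mu_0$, and
\[
y_i=f_0(x_i)+\xi_i,\qquad \EE_0[\xi_i|x_i]=0,\qquad f_0\in L^2(\mu_0).
\]
\end{model}

For a prior $\Pi$ and a fixed $\sigma>0$, the posterior is formed with a Gaussian working likelihood,
\[
\Pi[df|\Xbb^n]\propto\exp\Big(-\frac1{2\sigma^2}\sum_{i=1}^n(y_i-f(x_i))^2\Big)\Pi[df].
\]
The errors themselves need not be Gaussian or homoscedastic. Write $\norm{\cdot}_2$ for the norm of $L^2(\mu_0)$. We call $\varepsilon_n$ an \emph{$L^2$ contraction rate} if
\[
\EE_0\Pi[\norm{f-f_0}_2>M_n\varepsilon_n|\Xbb^n]\to0\quad\text{for every }M_n\to\infty .
\]

The general theory of \cite{GGV00,GV07} gives rates in the Hellinger distance or in the empirical norm $\norm{\cdot}_n$. Neither prevents a posterior draw from being very large on a small set that contains no covariate, so neither controls $\norm{\cdot}_2$. The usual remedies are to bound or clip the prior draws \cite{Hua04,YD16}, or to assume smoothness above $d/2$, where $d$ is the dimension of $\XX$ \cite{VZ11,XJX19}.

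The closest work to ours is \cite{Ros25}, which dispenses with both remedies. Let $k$ be a bounded kernel with RKHS $\Hbb$, let $(s_j,e_j)$ be its eigenpairs in $L^2(\mu_0)$, and let $\Hbb^\beta=\{\sum_jc_je_j:\sum_js_j^{-\beta}c_j^2<\infty\}$. Suppose that
\begin{equation}\label{eq:kernel}
s_j\asymp j^{-1/p},\qquad \Hbb^\tau\hookrightarrow L^\infty(\mu_0).
\end{equation}
Theorem 1 of \cite{Ros25} states that the Gaussian process with kernel $k$ has $L^2$ contraction rate $n^{-\beta/2}$ if $f_0\in\Hbb^\beta\cap L^\infty(\mu_0)$, the errors are subexponential, and $p<\tau<\beta+p\le1$ (with $\tau<\beta$ when $\beta>p$). Its proof rests on conjugacy and on the kernel ridge regression bounds of \cite{FS20}. For kernel ridge regression itself, boundedness of $f_0$ is removed in \cite{ZLLL23} when $\tau<\beta+p$, and weak moment conditions on the errors are treated in \cite{MR22,MMMG25} when $f_0\in\Hbb$.

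Less is known for non-Gaussian priors. Theorem 3 of \cite{Ros25} requires the high frequency part of a posterior draw to be small in supremum norm, and that paper asks how to relax this condition. Series priors with coefficient densities proportional to $e^{-|z|^q}$ are understood in the white noise model: see \cite{ADH21} for $1\le q\le2$ and, for tempered posteriors, \cite{ACE26} for all $q>0$. There, lowering $q$ improves the rate of an oversmoothing prior, and polynomial tails give adaptation \cite{AC24}. The random design $L^2$ results of \cite{ACE26} concern tempered and clipped posteriors of neural network priors.

We study the ordinary posterior of $f=\sum_j\sqrt{s_j}\zeta_je_j$, with independent $\zeta_j$ having tails $e^{-c|z|^q}$, and find a transition at $q=2\tau$. For $q>2\tau$, prior mass alone gives the $L^2$ rate (Theorem \ref{thm:main}). This contains Theorem 1 of \cite{Ros25}, with its rate, while dropping Gaussianity, boundedness of $f_0$, the restriction $\tau<\beta+p$ and the exponential moments of the errors. For $q<2$ and $\beta+p<1$ it gives polynomially faster rates. For arbitrary $q$ and sub-Gaussian errors, a prior mass rate $\varepsilon_n$ yields the $L^2$ rate
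\[
\varepsilon_n+\Big(\frac{\ln n}{n}\Big)^{1/(2\tau)}(n\varepsilon_n^2)^{1/q}
\]
(Theorem \ref{thm:upper}). The exponent of the second term is attained (Theorem \ref{thm:lower}), so that even consistency can fail for every $q<2\tau$. This leads to a characterisation of the coefficient laws that are always consistent in the setting of \cite{Ros25} (Corollary \ref{cor:laws}). For uniformly bounded bases the second term is absent (Theorem \ref{thm:bounded}).

Section \ref{sec:light} treats $q>2\tau$, first in general and then for kernels. Section \ref{sec:heavy} treats heavier tails. Section \ref{sec:disc} discusses what remains open, and the Appendix contains the proofs.

\medskip
\textbf{Notations:} $|\cdot|$ and $\inner{\cdot,\cdot}$ are the Euclidean or $\ell^2$ norm and inner product, and $\norm{G}$ is the operator norm of a matrix. For a function $v$ we put $\vv v=(v(x_i))_{i\le n}$ and $\norm{v}_n^2=|\vv v|^2/n$; also $\vv\xi=(\xi_i)_{i\le n}$. We write $Q\phi$ for $\int\phi\,dQ$, and $O_P,o_P$ refer to the law of the data. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$ or on running indices.

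\section{Priors with light tails}\label{sec:light}

\subsection{General theorem}

Let $\Pi$ be the law of
\[
f=\sum_{j\ge1}\theta_je_j,\qquad \theta_j\text{ independent}.
\]
The coefficients need not be centred, symmetric or log-concave. In all our results $\sum_j\theta_j^2<\infty$ almost surely. The partial sums then converge in $\Pi\otimes\mu_0$-probability, and $f(x)$ denotes their limit. This defines the posterior for almost every sample.

\begin{assumption}\label{as:basis}
There are $0<p\le\tau<1$ and $b_-,b_+,c_1>0$ such that, for all $c\in\ell^2$ and $L\ge1$,
\[
b_-|c|^2\le\Big\Vert\sum_jc_je_j\Big\Vert_2^2\le b_+|c|^2,\qquad \sum_{j\le L}e_j^2\le c_1L^{\tau/p}\quad\mu_0\text{-a.e.}
\]
\end{assumption}

\begin{assumption}\label{as:mass}
The sequence $\varepsilon_n$ is bounded and, for large $n$, satisfies $n\varepsilon_n^2\ge n^p$ and
$\Pi[\norm{f-f_0}_2\le\varepsilon_n]\ge e^{-n\varepsilon_n^2}$.
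\end{assumption}

Throughout, $Z_j=j^{1/(2p)}\theta_j$ denotes the normalised coefficient.

\begin{assumption}\label{as:tails}
For some $0<q\le2$ and $c_2>0$ we have $\sup_j\Pi e^{c_2|Z_j|^q}<\infty$.
\end{assumption}

\begin{assumption}\label{as:noise}
The function $\EE_0[|\xi_1|^m|x_1]$ is essentially bounded, where $m=q/(q-1)$ if $q>1$, and $m=2+4/(q-2\tau)$ if $2\tau<q\le1$.
\end{assumption}

Assumption \ref{as:basis} follows from \eqref{eq:kernel}. It also holds, with $\tau=p$ arbitrary, for trigonometric and wavelet bases when $\mu_0$ has a density bounded above and below, so the basis can be chosen without knowing $\mu_0$. The number $n^p$ in Assumption \ref{as:mass} counts the indices with $j^{-1/(2p)}\ge n^{-1/2}$. Assumption \ref{as:noise} is weaker than the Bernstein condition of \cite{FS20,Ros25}, which we read conditionally on the covariate, as in \cite{FS20}. For $q=2$ it asks only for a bounded conditional variance.

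\begin{theorem}\label{thm:main}
If Assumptions \ref{as:basis}--\ref{as:noise} hold with $q>2\tau$, then for every $\sigma>0$
\[
\int\norm{f-f_0}_2^2\,\Pi[df|\Xbb^n]=O_P(\varepsilon_n^2).
\]
In particular $\varepsilon_n$ is an $L^2$ contraction rate, and a convergence rate for the posterior mean.
\end{theorem}

The proof is in Section \ref{app:light}. Matrix concentration, used as in \cite{Ros25}, shows that the design resolves the first $(n/\ln n)^{p/\tau}$ basis functions. In place of a supremum norm bound on the remaining ones, we use the Kullback--Leibler divergence $K$ of the posterior from the prior. The unusually large $Z_j$ of a posterior draw have $\ell^q$ norm of order at most $(K+n^p)^{1/q}$. The unresolved ones among them therefore contribute at most a multiple of $(\ln n/n)^{1/\tau}(K+n^p)^{2/q}$ to the squared error. Since $K=O_P(n)$, this is negligible compared with $(K+n^p)/n$ when $q>2\tau$.

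\subsection{Examples}

We now take
\begin{equation}\label{eq:KL}
f=\sum_{j\ge1}\sqrt{s_j}\,\zeta_je_j,\qquad s_j\asymp j^{-1/p}\text{ non-increasing},\qquad \zeta_j\text{ i.i.d.\ with density }\Psi .
\end{equation}
The next estimate is of a familiar kind, see \cite{ADH21,ACE26}. We include a short proof in the form we need.

\begin{proposition}\label{prop:mass}
Let Assumption \ref{as:basis} hold. Suppose that $\Psi$ has a finite second moment and that $\Psi(z)\ge ce^{-C|z|^{\bar q}}$ for some $0<\bar q\le2$. If $f_0=\sum_j\theta_{0j}e_j$ with $\sum_jj^{\beta/p}\theta_{0j}^2<\infty$ and $0<\beta\le1-p$, then the prior \eqref{eq:KL} satisfies Assumption \ref{as:mass} with
\begin{equation}\label{eq:rate}
\varepsilon_n\asymp n^{-\frac{\beta}{2\beta+2p+\bar q(1-\beta-p)}}.
\end{equation}
\end{proposition}

\begin{corollary}\label{cor:kernel}
Let $(s_j,e_j)$ be the eigenpairs of a kernel satisfying \eqref{eq:kernel} with $\tau<1$, and let $f_0\in\Hbb^\beta$ with $0<\beta\le1-p$. Suppose that $\int e^{c|z|^q}\Psi(z)dz<\infty$ and $\Psi(z)\ge ce^{-C|z|^{\bar q}}$, where $2\tau<q\le\bar q\le2$, and that Assumption \ref{as:noise} holds. Then \eqref{eq:rate} is an $L^2$ contraction rate for the prior \eqref{eq:KL}.
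\end{corollary}

For the standard normal density, \eqref{eq:KL} is the Gaussian process with kernel $k$. Then $q=\bar q=2$ and the rate is $n^{-\beta/2}$, so Theorem 1 of \cite{Ros25} is a special case.

\begin{corollary}\label{cor:sobolev}
Let $\XX$ be a bounded smooth domain of $\RR^d$, or a compact Dirichlet space of dimension $d$ as in \cite[Assumption 5]{Ros25}, such as the torus $\TT^d$. Let $\mu_0$ have a density bounded above and below, and let $(s_j,e_j)$ be the eigenpairs of a kernel whose RKHS is $H^{\alpha+d/2}(\XX)$, with an equivalent norm. Take $\Psi(z)\propto e^{-|z|^q}$ with $2d/(2\alpha+d)<q\le2$, and let Assumption \ref{as:noise} hold with $\tau=d/(2\alpha+d)$. Then for every $0<s\le\alpha$ and $f_0\in H^s(\XX)$, the prior \eqref{eq:KL} has $L^2$ contraction rate
\begin{equation}\label{eq:sobrate}
n^{-\frac{s}{2s+d+q(\alpha-s)}}.
\end{equation}
\end{corollary}

This is the white noise rate of \cite{ADH21,ACE26}, and it is minimax when $s=\alpha$.

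\section{Priors with heavier tails}\label{sec:heavy}

\subsection{General upper bound}

In this section the errors are sub-Gaussian. The working variance $\sigma^2$ is still arbitrary.

\begin{assumption}\label{as:subg}
For some $\sigma_0>0$ and all $t\in\RR$, $\EE_0[e^{t\xi_1}|x_1]\le e^{\sigma_0^2t^2/2}$ almost surely.
\end{assumption}

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:basis}, \ref{as:mass}, \ref{as:tails} and \ref{as:subg}, with any $0<q\le2$, an $L^2$ contraction rate is
\begin{equation}\label{eq:upper}
\varepsilon_n+\Big(\frac{\ln n}{n}\Big)^{1/(2\tau)}(n\varepsilon_n^2)^{1/q}.
\end{equation}
\end{theorem}

The remaining results need only a polynomial moment of the coefficients, of order
\begin{equation}\label{eq:nu}
\nu_0=6400\Big(1+\frac{\sigma_0^2}{\sigma^2}\Big)\frac{p}{1-\tau}.
\end{equation}
We have not optimised the numerical constant. What we use is that $\nu_0\to0$ as $p=\tau\to0$.

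\subsection{Sharpness of the threshold}

In this subsection the errors are standard normal and independent of the covariates, and $\sigma=\sigma_0=1$. The likelihood is thus correctly specified.

\begin{theorem}\label{thm:lower}
Let $\mu_0$ be uniform on $\TT^d$, and let
\[
0<p\le\tau<1,\qquad 0<q<2,\qquad 0<\gamma<\frac{1-p}2,\qquad -\gamma<\kappa<\frac{1-2\gamma}{q}-\frac1{2\tau}.
\]
Let $\Psi$ be a positive continuous density with a finite moment of order $\nu_0$, such that $\int e^{|z|^{q'}}\Psi(z)dz=\infty$ for all $q'>q$. Then there are a prior \eqref{eq:KL}, on an orthonormal basis satisfying Assumption \ref{as:basis}, and a function $f_0$ lying in $C^s\cap H^s$ for all $0<s<\gamma d$, such that along a subsequence of sample sizes:
\begin{enumerate}
\item[(i)] Assumption \ref{as:mass} holds with $\varepsilon_n=2n^{-\gamma}$;
\item[(ii)] $\EE_0\Pi[\norm{f-f_0}_n\le n^{-\gamma}|\Xbb^n]\to1$;
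\item[(iii)] $\EE_0\Pi[\norm{f-f_0}_2>n^{\kappa}|\Xbb^n]\to1$.
\end{enumerate}
If $\tau=p$, the RKHS of the kernel $\sum_js_je_j(x)e_j(y)$ is $H^{d/(2p)}(\TT^d)$, with an equivalent norm.
\end{theorem}

Neither the prior nor $f_0$ depends on $n$. The upper limit for $\kappa$ is exactly the exponent of the second term in \eqref{eq:upper}. That exponent is therefore sharp whenever it exceeds $-\gamma$. If $q<2\tau$, we can take $\gamma$ small and $\kappa>0$.

In the construction, one basis function is a narrow spike plus a small multiple of a spread-out oscillation contained in $f_0$. The design misses the spike. With heavy tails, the cheapest way to fit the oscillation is to give this single basis function a huge coefficient.

\begin{corollary}\label{cor:threshold}
Let $\mu_0$ be uniform on $\TT^d$, $\alpha>0$, and $\Psi(z)\propto e^{-|z|^q}$ with $0<q\le2$. Consider the priors \eqref{eq:KL} built on eigenbases of kernels with RKHS $H^{\alpha+d/2}(\TT^d)$.
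\begin{enumerate}
\item[(a)] If $q\ge2d/(2\alpha+d)$, each of them has $L^2$ contraction rate \eqref{eq:sobrate} at every $f_0\in H^s$, $0<s\le\alpha$.
\item[(b)] If $q<2d/(2\alpha+d)$, one of them satisfies (iii) above for some $\kappa>0$, at some $f_0\in C^s\cap H^s$ with $s>0$.
\end{enumerate}
\end{corollary}

For Laplace coefficients the dividing line is $\alpha=d/2$. We next let the coefficient law vary. Call the posterior $L^2$-consistent if it has an $L^2$ contraction rate tending to zero.

\begin{corollary}\label{cor:laws}
Let $\Psi$ be a positive continuous density with a finite moment of some positive order. The following are equivalent.
\begin{enumerate}
\item[(a)] $\int e^{|z|^q}\Psi(z)dz<\infty$ for every $0<q<2$.
\item[(b)] For all $\mu_0$, $k$ and $f_0$ satisfying the hypotheses of \cite[Theorem 1]{Ros25}, and every eigenbasis of $k$, the posterior of \eqref{eq:KL} is $L^2$-consistent.
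\end{enumerate}
\end{corollary}

\subsection{Uniformly bounded bases}

A uniformly bounded basis contains no spikes, and this removes the threshold.

\begin{theorem}\label{thm:bounded}
Suppose that $\sup_j\norm{e_j}_\infty<\infty$ and that Assumptions \ref{as:basis}, \ref{as:mass} and \ref{as:subg} hold with $\tau=p$ and $\varepsilon_n=o(\ln^{-3}n)$. If $\sup_j\Pi|Z_j|^{\nu_0}<\infty$, then $\varepsilon_n$ is an $L^2$ contraction rate.
\end{theorem}

On the trigonometric basis, the rate \eqref{eq:sobrate} therefore holds for all $0<q\le2$. The theorem also covers the oversmoothed heavy-tailed prior of \cite{AC24}, without truncation, tempering or clipping.

\begin{corollary}\label{cor:cauchy}
Let $(e_j)$ be the real trigonometric basis of $\TT^d$, ordered by frequency. Let $\mu_0$ have a density bounded above and below, and let Assumption \ref{as:subg} hold. Take $\theta_j=e^{-\ln^2j}\zeta_j$ with i.i.d.\ standard Cauchy $\zeta_j$. Then for every $s>0$ and $f_0\in H^s(\TT^d)$, an $L^2$ contraction rate is $(\ln^2n/n)^{s/(2s+d)}$.
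\end{corollary}

\section{Discussion}\label{sec:disc}

Contraction in $L^2$ at low smoothness depends on the tails of the coefficients and does not require conjugacy. For $q>2\tau$ nothing is lost relative to the prior mass rate. For $q<2\tau$ the outcome depends on the basis: uniformly bounded bases lose nothing, while other eigenbases of Sobolev kernels can make the posterior diverge.

Some questions remain. The basis in Theorem \ref{thm:lower} is a slightly rotated wavelet basis, and the regression function is rougher than the prior. We do not know whether a loss occurs for a standard wavelet basis, nor the exact threshold when the two regularities match. We have not shown that the logarithm in \eqref{eq:upper} or the moment orders $m$ and $\nu_0$ are optimal. Finally, our arguments do not cover $\tau=1$.

\section{Appendix}

\subsection{Preliminary results}\label{app:prelim}

Throughout, Assumption \ref{as:basis} holds, the errors have bounded conditional variance, and $n$ is large. Dividing $y_i$, $f_0$ and $f$ by $\sigma$, we may take $\sigma=1$. This changes only constants, and replaces $\sigma_0$ by $\sigma_0/\sigma$. An inequality with an $O_P$ remainder is understood to hold with probability tending to one. Put
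\[
\omega=\frac{1+\tau}{2p},\qquad \eta=\frac{1-\tau}{4p},\qquad L_n=\Big\lfloor\Big(\frac{b_-n}{16c_1\ln n}\Big)^{p/\tau}\Big\rfloor,\qquad \lambda_n=\Big(\frac{\ln n}n\Big)^{1/\tau}.
\]
Then $1\le\tau/p<\omega<1/p$, $2\eta=1/p-\omega$ and $L_n^{-1/p}\asymp\lambda_n$. For a sequence $c$ let $|c|_\omega^2=\sum_{j>L_n}(j/L_n)^\omega c_j^2$.

\begin{lemma}\label{lem:design}
With probability tending to one, every finite sum $v=\sum_jc_je_j$ satisfies
\[
\norm{v}_n\le\sqrt{2b_+}\,|c|+C|c|_\omega,\qquad |c|\le C\norm{v}_n+C|c|_\omega .
\]
\end{lemma}

\begin{proof}
Let $\Sigma$ be a sum of independent positive semidefinite $L\times L$ matrices of norm at most $R$, with $b_-I\preceq\EE\Sigma\preceq b_+I$. The matrix Chernoff inequality \cite[Theorem 1.1]{Tro12} gives
\[
\Pro(\lambda_{\min}(\Sigma)\le b_-/2)\le Le^{-b_-/(8R)},\qquad \Pro(\norm{\Sigma}\ge t)\le Le^{-t/(6R)}\quad(t\ge2b_+).
\]
Apply this to the empirical Gram matrix $\Sigma_k$ of the first $2^kL_n$ basis functions, with $R=b_-2^{k\tau/p}/(16\ln n)$ and $t_k=2b_+(k+1)2^{k\tau/p}$. Outside an event of probability at most $n^{-1}+\sum_{k\ge0}2^kn^{1-5(k+1)}=o(1)$, we have $\lambda_{\min}(\Sigma_0)\ge b_-/2$ and $\norm{\Sigma_k}\le t_k$ for all $k\ge0$.

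Let $v',c'$ be the parts of $v,c$ with $j\le L_n$, and let $c^{(k)}$ be the part of $c$ with $2^{k-1}L_n<j\le2^kL_n$. Then $\sqrt{b_-/2}\,|c'|\le\norm{v'}_n\le\sqrt{2b_+}\,|c'|$ and $|c-c'|\le|c|_\omega$. Since $\omega>\tau/p$,
\[
\norm{v-v'}_n\le\sum_{k\ge1}\sqrt{t_k}\,|c^{(k)}|\le\Big(\sum_{k\ge1}t_k2^{-(k-1)\omega}\Big)^{1/2}|c|_\omega\le C|c|_\omega .
\]
Both claims follow from the triangle inequality.
\end{proof}

\paragraph{Large and small coefficients.}
For a constant $D\ge1$, set
\[
J=\lceil Dn^p\rceil,\qquad a_j^2=\frac1{b_+n}\Big(\frac Jj\Big)^\omega,\qquad S=\{j>J:|\theta_j|>a_j\}.
\]
Since $\tau<1$, we have $J=o(L_n)$. Write $f=v+g$, where $v$ is the sum of the terms with $j\le J$ or $j\in S$. Then
\begin{equation}\label{eq:split}
\norm{g}_2^2\le b_+\sum_{j>J}a_j^2\lesssim\frac Jn,\qquad\quad |Z_j|>b_+^{-1/2}D^{1/(2p)}(j/J)^\eta\quad\text{for }j\in S.
\end{equation}
We measure the large coefficients by their size and by their position:
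\[
U=\sum_{j\in S}|Z_j|^q,\qquad w=w(S)=\sum_{j\in S}\ln(ej/J).
\]

\begin{lemma}\label{lem:prior}
(a) Under Assumption \ref{as:tails}, $\#S\lesssim U$ and $\Pi e^{c_2U/2}\le e^{CJ}$.

(b) Suppose that $\sup_j\Pi|Z_j|^{\nu_0}<\infty$, and put $A=\nu_0\eta-2>1600\sigma_0^2$. If $D$ is large enough, then $\Pi e^{Aw}\le e^J$ and $\Pi[S=\emptyset]\ge e^{-J}$.

In both cases $S$ is almost surely finite.
\end{lemma}

\begin{proof}
(a) The first claim follows from \eqref{eq:split}. By independence and \eqref{eq:split},
\[
\ln\Pi e^{c_2U/2}\le\sum_{j>J}\Pi\big[e^{c_2|Z_j|^q/2}1_{j\in S}\big]\lesssim\sum_{j>J}e^{-c(j/J)^{\eta q}}\lesssim J.
\]
(b) By \eqref{eq:split} and Markov's inequality, $\Pi[j\in S]\le(J/(ej))^{A+2}$ when $D$ is large. Hence $\Pi e^{Aw}\le\prod_{j>J}(1+(J/(ej))^2)$ and $\Pi[S=\emptyset]\ge\prod_{j>J}(1-(J/(ej))^2)$. Now use $\sum_{j>J}(J/(ej))^2\le J/e^2$.
\end{proof}

We take $D=1$ for Theorem \ref{thm:main}, and $D$ as in (b) for the other theorems.

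\paragraph{The posterior and its divergence from the prior.}
We use the information-theoretic approach to posteriors, see for instance \cite{Zha06}. Let $Q$ be the posterior, and put
\[
\mathcal L=\inner{\vv\xi,\vv f-\vv f_0}-\tfrac12|\vv f-\vv f_0|^2,\qquad F=-\ln\Pi e^{\mathcal L},\qquad K=Q\ln\frac{dQ}{d\Pi}.
\]
Then $dQ/d\Pi=e^{\mathcal L+F}$. As functions of $\vv f$, both $\mathcal Le^{\mathcal L}$ and $|\vv f|^2e^{\mathcal L}$ are bounded. So $K=Q\mathcal L+F$ is finite, and
\begin{equation}\label{eq:basic}
\Ecal:=Q|\vv f-\vv f_0|^2+2K=2Q\inner{\vv\xi,\vv f-\vv f_0}+2F<\infty .
\end{equation}
The Donsker--Varadhan inequality states that $Q\phi\le K+\ln\Pi e^\phi$ for nonnegative or $Q$-integrable $\phi$. In cases (a) and (b) of Lemma \ref{lem:prior} it gives, respectively,
\begin{equation}\label{eq:DV}
QU\lesssim K+J,\qquad Qw\le(K+J)/A .
\end{equation}

\begin{lemma}\label{lem:evidence}
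Let $\Lambda=\Lambda_n\ge1$, and let $B=B_n$ be a deterministic set with $\Pi[B]\ge e^{-\Lambda}$. Write $\Pi_B$ for the prior conditioned on $B$. If $\Pi_B|\vv f-\vv f_0|^2=O_P(\Lambda)$, then $F\le O_P(\Lambda)$. In particular, Assumption \ref{as:mass} implies $F\le O_P(n\varepsilon_n^2)$.
\end{lemma}

\begin{proof}
By Jensen's inequality,
$F\le\Lambda+\frac12\Pi_B|\vv f-\vv f_0|^2-\inner{\vv\xi,\Pi_B(\vv f-\vv f_0)}$.
Given the design, the last term is centred with variance at most $C\Pi_B|\vv f-\vv f_0|^2$. For the final claim take $B=\{\norm{f-f_0}_2\le\varepsilon_n\}$, so that $\EE_0\Pi_B|\vv f-\vv f_0|^2\le n\varepsilon_n^2$.
\end{proof}

\begin{lemma}\label{lem:small}
Suppose that $S$ is almost surely finite. For every fixed $\delta>0$,
\[
Q|\vv g|^2\le24K+O_P(J),\qquad Q\inner{\vv\xi,\vv g}\le\delta K+O_P(J).
\]
\end{lemma}

\begin{proof}
Write $g=\bar g+\tilde g$, where $\bar g$ is the prior mean of $g$. By \eqref{eq:split}, $\norm{\bar g}_2^2\lesssim J/n$. Thus $|\bar{\vv g}|^2$ and $\inner{\vv\xi,\bar{\vv g}}$ are $O_P(J)$.

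Let $G=\sum_{j>J}a_j^2\vv e_j\vv e_j^T$. Both $\Tr G$ and $\vv\xi^TG\vv\xi$ have expectation $O(J)$. On the event of Lemma \ref{lem:design}, taking the supremum over finitely supported $z$,
\[
\norm{G}^{1/2}=\sqrt n\sup_{|z|\le1}\Big\Vert\sum_{j>J}a_jz_je_j\Big\Vert_n\le\sqrt2+C(J/L_n)^{\omega/2}\le\sqrt3 .
\]
The coefficients of $\tilde g$ are independent and centred, and the $j$th lies in an interval of length $2a_j$. Hoeffding's lemma and Fatou's lemma give
\begin{equation}\label{eq:hoeffding}
\Pi e^{\inner{t,\tilde{\vv g}}}\le e^{t^TGt/2},\qquad t\in\RR^n .
\end{equation}
As in \cite{HKZ12}, integrate this over $t\sim N(0,I/6)$ to obtain
\[
\Pi e^{|\tilde{\vv g}|^2/12}\le\det(I-G/6)^{-1/2}\le e^{\Tr G/6}.
\]
The Donsker--Varadhan inequality now gives $Q|\tilde{\vv g}|^2\le12K+2\Tr G$, and the first claim follows. Applied to \eqref{eq:hoeffding} with $t=\vv\xi/\delta$, it gives $Q\inner{\vv\xi,\tilde{\vv g}}\le\delta K+\vv\xi^TG\vv\xi/(2\delta)$, and the second claim follows.
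\end{proof}

\paragraph{A deterministic approximation of $f_0$.}
Let Assumption \ref{as:mass} hold, and put $\Lambda=n\varepsilon_n^2\gtrsim J$. Take a coefficient sequence $\theta^*$ in the ball $\{\norm{f-f_0}_2\le\varepsilon_n\}$ whose set $S^*$ is finite; stars mark quantities evaluated at $\theta^*$. Let $h=f_0-v^*$, and let $\Delta$ be the coefficient sequence of $v-v^*$. By \eqref{eq:split}, $\norm{h}_2\lesssim\varepsilon_n$. Therefore
\begin{equation}\label{eq:ref}
f-f_0=(v-v^*)+g-h,\qquad \norm{f-f_0}_2\lesssim|\Delta|+\varepsilon_n,\qquad |\vv h|^2+|\inner{\vv\xi,\vv h}|=O_P(\Lambda).
\end{equation}
Under Assumption \ref{as:tails}, Lemma \ref{lem:prior}(a) gives $\Pi[U>C\Lambda]<e^{-\Lambda}$ for large $C$. In that case we can, and do, choose $\theta^*$ with $U^*\le C\Lambda$.

For $j>L_n$ we have $(j/L_n)^\omega\theta_j^2\le L_n^{-1/p}Z_j^2$. Since $q\le2$, it follows that $|\Delta|_\omega^2\lesssim\lambda_n(U^{2/q}+\Lambda^{2/q})$. On the event of Lemma \ref{lem:design} we conclude that
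\begin{equation}\label{eq:key}
n|\Delta|^2\lesssim|\vv f-\vv f_0|^2+|\vv g|^2+|\vv h|^2+n\lambda_n\big(U^{2/q}+\Lambda^{2/q}\big).
\end{equation}

\subsection{Proofs of Section \ref{sec:light}}\label{app:light}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: $\Ecal$ controls the integrated error.}
We have $\mathcal L\le|\vv\xi|^2/2=O_P(n)$, and $F\le O_P(n)$ by Lemma \ref{lem:evidence}. So $dQ/d\Pi\le e^{n\ln n}$ with probability tending to one. On this event Lemma \ref{lem:prior}(a) gives
\[
Q\big[U^{2/q}1_{U>n\ln^2n}\big]\le e^{n\ln n+CJ}\sup_{u>n\ln^2n}u^{2/q}e^{-c_2u/2}\le1 .
\]
Hence $Q[U^{2/q}]\le(n\ln^2n)^{2/q-1}QU+1$. The condition $q>2\tau$ implies $n\lambda_n(n\ln^2n)^{2/q-1}\to0$. As $\Lambda=O(n)$, it also implies $n\lambda_n\Lambda^{2/q}=o(\Lambda)$. Integrate \eqref{eq:key} under $Q$ and use \eqref{eq:DV}, \eqref{eq:ref} and Lemma \ref{lem:small}. For a deterministic constant $C_*\ge1$ we obtain
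\begin{equation}\label{eq:coercive}
nQ|\Delta|^2+QU+K\le C_*\Ecal+O_P(\Lambda).
\end{equation}

\emph{Step 2: the noise term.}
Put $\delta=1/(4C_*)$, $W_j=n^{-1/2}\inner{\vv\xi,\vv e_j}$ and $\rho_j=\sqrt n\,j^{-1/(2p)}$. For $j>J$ we have $\rho_j^2\le(J/j)^{1/p}\le1$, so $\sum_{j>J}\rho_j^2\lesssim J$. Define
\[
\Phi_j=\sup_{z\ge0}\big(\rho_j|W_j|z-\delta\rho_j^2z^2-\delta z^q\big)\ge0 .
\]
The set $I=\{1,\dots,J\}\cup S^*$ is deterministic and has $O(\Lambda)$ elements. For $j\in I$ we use $\sqrt nW_j\Delta_j\le\delta n\Delta_j^2+W_j^2/(4\delta)$. For $j\notin I$ we have $\sqrt n|\Delta_j|=\rho_j|Z_j|1_{j\in S}$, and we use the definition of $\Phi_j$. Summing over $j$,
\begin{equation}\label{eq:noise}
\inner{\vv\xi,\vv v-\vv v^*}\le\delta(n|\Delta|^2+U)+\frac1{4\delta}\sum_{j\in I}W_j^2+\sum_{j>J}\Phi_j .
\end{equation}
The first sum is $O_P(\Lambda)$, because $\EE_0W_j^2\lesssim1$. We claim that $\EE_0\Phi_j\lesssim\rho_j^2$ for $j>J$, so that the second sum is $O_P(J)$.

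Assumption \ref{as:basis} gives $\norm{e_j}_\infty^2\le c_1j^{\tau/p}\le c_1n\rho_j^{-2\tau}$. By Rosenthal's inequality and Assumption \ref{as:noise},
\[
\EE_0|W_j|^m\lesssim(\EE_0W_j^2)^{m/2}+n^{1-m/2}\EE_0|\xi_1e_j(x_1)|^m\lesssim1+\big(\norm{e_j}_\infty^2/n\big)^{(m-2)/2}\lesssim\rho_j^{-\tau(m-2)}.
\]
If $q>1$, then $m\ge2$ is conjugate to $q$, and Young's inequality gives $\Phi_j\lesssim(\rho_j|W_j|)^m$. Hence $\EE_0\Phi_j\lesssim\rho_j^{m-\tau(m-2)}\le\rho_j^2$.

If $q\le1$, then $\Phi_j>0$ requires some $z>0$ with $z<|W_j|/(\delta\rho_j)$ and $\rho_j|W_j|z^{1-q}>\delta$. These force $|W_j|>\delta\rho_j^{-q/(2-q)}\ge\delta\rho_j^{-q/2}$. Since $\Phi_j\le W_j^2/(4\delta)$ in all cases,
\[
\EE_0\Phi_j\lesssim\rho_j^{q(m-2)/2}\,\EE_0|W_j|^m\lesssim\rho_j^{(q/2-\tau)(m-2)}=\rho_j^2 .
\]
This proves the claim.

\emph{Step 3: conclusion.}
Insert \eqref{eq:ref}, \eqref{eq:noise} and Lemma \ref{lem:small} into \eqref{eq:basic}, and then apply \eqref{eq:coercive}:
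\[
\Ecal\le2\delta\big(nQ|\Delta|^2+QU+K\big)+O_P(\Lambda)\le\tfrac12\Ecal+O_P(\Lambda).
\]
Thus $\Ecal=O_P(\Lambda)$. By \eqref{eq:coercive} and \eqref{eq:ref}, $Q\norm{f-f_0}_2^2=O_P(\varepsilon_n^2)$. The last two assertions follow from the Markov and Jensen inequalities.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mass}]
For $L\ge1$, consider the event that $|\theta_j-\theta_{0j}|\le\sqrt{s_L}$ for all $j\le L$ and $\sum_{j>L}\theta_j^2\le CL^{1-1/p}$. On it,
\[
\norm{f-f_0}_2^2\lesssim L^{1-1/p}+L^{-\beta/p}\lesssim L^{-\beta/p}.
\]
For large $C$ the condition on $j>L$ has probability at least $1/2$, by Markov's inequality. The condition on a given $j\le L$ has probability at least $c\sqrt{s_L/s_j}\exp(-C|\theta_{0j}/\sqrt{s_j}|^{\bar q})$. We have $\sum_{j\le L}\ln(s_j/s_L)\lesssim L$ and, by H\"older's inequality,
\[
\sum_{j\le L}|\theta_{0j}/\sqrt{s_j}|^{\bar q}\lesssim L^{\frac{\bar q(1-\beta)}{2p}}L^{1-\bar q/2}\Big(\sum_jj^{\beta/p}\theta_{0j}^2\Big)^{\bar q/2}\lesssim L^{1+\frac{\bar q(1-\beta-p)}{2p}}.
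\]
So the event has probability at least $\exp(-CL^{1+\bar q(1-\beta-p)/(2p)})$. Choose
$L=\lceil n^{2p/(2\beta+2p+\bar q(1-\beta-p))}\rceil\ge n^p$. Then $nL^{-\beta/p}\asymp L^{1+\bar q(1-\beta-p)/(2p)}\ge L$, and a large multiple of $L^{-\beta/(2p)}$ satisfies Assumption \ref{as:mass}.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:kernel} and \ref{cor:sobolev}]
Let $V_L$ be the span of $e_1,\dots,e_L$. By orthonormality,
\[
\sum_{j\le L}e_j(x)^2=\sup\{v(x)^2:v\in V_L,\ \norm{v}_2\le1\},
\]
and the supremum may be taken over a countable set. Under \eqref{eq:kernel} it is almost everywhere at most $Cs_L^{-\tau}\asymp L^{\tau/p}$, as in \cite[Lemma 7.1]{Ros25}. Integrating this bound shows that $\tau\ge p$. Hence Assumption \ref{as:basis} holds, and Corollary \ref{cor:kernel} follows from Theorem \ref{thm:main} and Proposition \ref{prop:mass}.

For Corollary \ref{cor:sobolev}, put $p=d/(2\alpha+d)$ and $\beta=2s/(2\alpha+d)$. Then $s_j\asymp j^{-1/p}$ and $H^s=\Hbb^\beta$; see \cite[Section 4]{FS20} and the proofs of Corollaries 1.1 and 1.2 in \cite{Ros25}. To reach $\tau=p$ we use an interpolation inequality, as in \cite{SHS09}:
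\[
\norm{v}_\infty\lesssim L^{1/2}\norm{v}_2+L^{1/2-1/(2p)}\norm{v}_{H^{\alpha+d/2}},\qquad L\ge1 .
\]
On a domain, this follows by extending $v$ to $\RR^d$ and splitting its Fourier integral at frequency $L^{1/d}$. On a Dirichlet space, the $j$th eigenvalue of the generator is of order $j^{2/d}$, and its eigenfunctions $u_j$ satisfy $\sum_{j\le L}u_j^2\lesssim L$ \cite[Proposition 7.1]{Ros25}. There it follows by the Cauchy--Schwarz inequality on $j\le L$ and on each later dyadic block.

For $v\in V_L$ we have $\norm{v}_\Hbb\lesssim L^{1/(2p)}\norm{v}_2$, and therefore $\norm{v}_\infty^2\lesssim L\norm{v}_2^2$. So Assumption \ref{as:basis} holds with $\tau=p$. Theorem \ref{thm:main} and Proposition \ref{prop:mass} with $\bar q=q$ give \eqref{eq:sobrate}.
\end{proof}

\subsection{Proofs of Section \ref{sec:heavy}}

We begin with a weighted union bound of the type used in model selection \cite{BM01}.

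\begin{lemma}\label{lem:proj}
Let $z$ be a random vector with $\EE e^{\inner{t,z}}\le e^{|t|^2/2}$ for all $t\in\RR^n$. For each finite $S\subset\{j>J\}$, let $P_S$ be a deterministic orthogonal projection of rank at most $J+1+\#S$. With probability at least $1-e^{-J}$, we have $|P_Sz|^2\le8(J+w(S))$ for all $S$.
\end{lemma}

\begin{proof}
Integrating over $t\sim N(0,P_S/2)$ gives $\EE e^{|P_Sz|^2/4}\le2^{(J+1+\#S)/2}$. Hence
\[
\EE\sum_Se^{|P_Sz|^2/4-2w(S)}\le2^J\prod_{j>J}\big(1+\sqrt2\,(J/(ej))^2\big)\le e^J .
\]
By Markov's inequality the sum exceeds $e^{2J}$ with probability at most $e^{-J}$.
\end{proof}

\begin{proposition}\label{prop:structure}
Let Assumptions \ref{as:basis} and \ref{as:subg} hold, with $\sup_j\Pi|Z_j|^{\nu_0}<\infty$. If $F\le O_P(\Lambda)$ for a deterministic sequence $\Lambda\gtrsim J$, then
\[
K+Q\big[|\vv f-\vv f_0|^2+|\vv g|^2+w\big]=O_P(\Lambda).
\]
\end{proposition}

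\begin{proof}
Let $P_S$ be the projection onto the span of $\vv f_0$ and the vectors $\vv e_j$ with $j\le J$ or $j\in S$. This span contains $\vv v-\vv f_0$, so
\[
2\inner{\vv\xi,\vv v-\vv f_0}\le2|P_S\vv\xi|\big(|\vv f-\vv f_0|+|\vv g|\big)\le\tfrac12|\vv f-\vv f_0|^2+\tfrac1{48}|\vv g|^2+50|P_S\vv\xi|^2 .
\]
Apply Lemma \ref{lem:proj} to $\vv\xi/\sigma_0$, conditionally on the design. Together with \eqref{eq:DV} it gives
\[
50\,Q|P_S\vv\xi|^2\le400\sigma_0^2(J+Qw)\le K/4+O(J).
\]
By Lemma \ref{lem:small}, $Q|\vv g|^2/48\le K/2+O_P(J)$ and $2Q\inner{\vv\xi,\vv g}\le K/4+O_P(J)$. So \eqref{eq:basic} yields $\Ecal\le\Ecal/2+O_P(\Lambda)$, that is, $\Ecal=O_P(\Lambda)$. The bounds on $Q|\vv g|^2$ and $Qw$ follow from Lemma \ref{lem:small} and \eqref{eq:DV}.
\end{proof}

The same proof applies along any subsequence of sample sizes.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Lemma \ref{lem:evidence}, Proposition \ref{prop:structure} applies with $\Lambda=n\varepsilon_n^2$. By \eqref{eq:DV} we also have $QU=O_P(\Lambda)$. Let $M_n\to\infty$. With posterior probability $1-o_P(1)$,
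\[
|\vv f-\vv f_0|^2+|\vv g|^2+|\vv h|^2+U\le M_n^{q/2}\Lambda .
\]
For such $f$, \eqref{eq:ref} and \eqref{eq:key} give $\norm{f-f_0}_2\lesssim M_n^{1/2}(\varepsilon_n+\lambda_n^{1/2}\Lambda^{1/q})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take a periodised Daubechies basis of $L^2(\TT^d)$ of regularity greater than $d/(2p)$; see \cite[Chapter 4]{GN16}. It consists of the constant function and of $\psi_{lk}$, for $l\ge0$ and $0\le k<N_l=(2^d-1)2^{ld}$. We have $\norm{\psi_{lk}}_\infty\lesssim\sqrt{N_l}$. At level $l$ the supports have measure $O(1/N_l)$ and bounded overlap.

\emph{Step 1: the construction.}
Since $\kappa+1/(2\tau)>0$, we can choose $q'>q$ and $t>0$ with
\[
\kappa+\frac1{2\tau}<t<\frac{1-2\gamma}{q'}.
\]
There are reals $T$ of arbitrarily large modulus with $\int_{T-1}^{T+1}\Psi\ge e^{-|T|^{q'}}$. Otherwise $\int e^{|z|^{q''}}\Psi$ would be finite for $q<q''<q'$. To such a $T$ we associate the sample size $n=\lceil|T|^{1/t}\rceil$, the smallest level $l$ with $N_l\ge n\ln n$, and
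\[
r=n^{-\gamma},\qquad s_*=N_l^{-1/\tau},\qquad \vartheta=\arcsin\frac{r}{\sqrt{s_*}\,T},\qquad u=\frac1{\sqrt{N_l-1}}\sum_{k\ge1}\epsilon_{lk}\psi_{lk}.
\]
The signs $\epsilon_{lk}=\pm1$ are chosen in Step 2. We have $\norm{u}_2=1$ and $\norm{u}_\infty\lesssim1$. Since $\sqrt{s_*}|T|=n^{t-1/(2\tau)+o(1)}$ and $t-1/(2\tau)>\kappa>-\gamma$, the angle is defined for large $|T|$, and
\begin{equation}\label{eq:angle}
|\vartheta|\,n^\kappa=o(r).
\end{equation}
Let $R$ be the rotation of the plane spanned by $\psi_{l0}$ and $u$ with $R\psi_{l0}=\cos\vartheta\,\psi_{l0}+\sin\vartheta\,u$, extended by the identity on the orthogonal complement. It preserves the span of level $l$, and $\norm{I-R^{-1}}\le|\vartheta|$.

Choose successive values of $T$ growing so fast in modulus that their levels are distinct and, with $n',l'$ denoting the values at the preceding stage,
\begin{equation}\label{eq:growth}
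n\ge e^{n'},\qquad \Psi(z)\ge1/n\quad\text{for }|z|\le1+N_{l'}^{1/(2p)}.
\end{equation}
Let $\mathcal N$ be the resulting set of sample sizes. At each selected level replace the $\psi_{lk}$ by the $R\psi_{lk}$. Give the constant function weight $1$, and each function of level $l$ weight $N_l^{-1/p}$, except that $R\psi_{l0}$ at a selected level receives weight $s_*$. Enumerate the functions as $(e_j)$ by non-increasing weight $s_j$, breaking ties without reference to the signs. Define
\[
f_0=\sum_{n\in\mathcal N}n^{-\gamma}u_n,
\]
where $u_n$ is the function $u$ of stage $n$.

For $0<\lambda\le1$, the constant function and the levels with $N_l\le\lambda^{-p}$ supply of order $\lambda^{-p}$ weights that are at least $\lambda$. The exceptional functions supply $O(1+\ln(1/\lambda))$ more. Hence $s_j\asymp j^{-1/p}$. Every non-constant function of weight at least $\lambda$ lies in a level with $N_l\le\lambda^{-\tau}$. The sum of squares over a level is unchanged by rotation and is $O(N_l)$. So $\sum_{s_j\ge\lambda}e_j^2\lesssim\lambda^{-\tau}$, and Assumption \ref{as:basis} holds.

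If $\tau=p$, the weights are constant on each level. The kernel is then $1+\sum_{l,k}N_l^{-1/p}\psi_{lk}(x)\psi_{lk}(y)$, whose RKHS is $H^{d/(2p)}$. In all cases the wavelet coefficients of $f_0$ are $O(2^{-l(s+d/2)})$ for every $s<\gamma d$, which gives the stated smoothness.

From now on $n\in\mathcal N$, and $T,l,r,s_*,\vartheta,u,R$ refer to stage $n$. Write $f_0=f_-+ru+f_+$, where $f_-$ and $f_+$ collect the earlier and later stages. By \eqref{eq:growth}, for large $n$, $\norm{f_+}_\infty\le1/n$ and $f_-$ lies in the span of $e_1,\dots,e_J$. Let $j_*$ be the index of $R\psi_{l0}$. Since $s_*\le1/(n\ln n)$ and $s_J\asymp1/n$, we have $j_*>J$. With probability $1-O(1/\ln n)$ the design misses the support of $\psi_{l0}$, and we work on this event in Steps 3 and 4.

\emph{Step 2: the signs.}
Let $V_S\subset\RR^n$ be spanned by the design vectors of the functions $R^{-1}e_j$ with $j\le J$ or $j\in S$. We choose the signs so that, with probability tending to one along a subsequence of $\mathcal N$,
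\begin{equation}\label{eq:far}
\dist(\vv u,V_S)^2\ge n/2\quad\text{for all $S$ with }w(S)\le nr^2 .
\end{equation}
Draw all signs independently and uniformly, independently of the design. The spaces $V_S$ do not depend on the signs at level $l$. The number of covariates in the support of $\psi_{lk}$ is binomial with mean $O(1/\ln n)$. With probability at least $1-N_l(C/\ln n)^{\ln n}\to1$, all these numbers are at most $\ln n$. In that case the Cauchy--Schwarz inequality gives, for $y\in\RR^n$,
\[
\frac1{N_l-1}\sum_k\inner{y,\vv\psi_{lk}}^2\le\frac{\ln n}{N_l-1}\sum_iy_i^2\sum_k\psi_{lk}(x_i)^2\le C|y|^2\ln n .
\]
So Lemma \ref{lem:proj} applies to $\vv u/\sqrt{C\ln n}$, conditionally on the design and on the signs at other levels. With probability tending to one, the squared projections of $\vv u$ on the spaces in \eqref{eq:far} are all $O((J+nr^2)\ln n)=o(n)$. Also $|\vv u|^2/n\to1$ in probability, by Chebyshev's inequality. Hence \eqref{eq:far} holds with joint probability tending to one.

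By Fatou's lemma there is a realisation of the signs for which the failure probability over the design has lower limit zero. Fix it, and pass to the corresponding subsequence.

\emph{Step 3: prior mass and empirical contraction.}
Let $\theta_j^-$ be the coefficients of $f_-$, and put
\[
B_0=\big\{|\theta_j-\theta_j^-|\le\sqrt{s_J}\text{ for }j\le J,\quad S\subset\{j_*\}\big\}.
\]
This event does not involve $\theta_{j_*}$. Since $|\theta_j^-|/\sqrt{s_j}\le N_{l'}^{1/(2p)}$, \eqref{eq:growth} shows that each of the first $J$ conditions has probability at least $cn^{-3/2}$. With Lemma \ref{lem:prior}(b) we get $\Pi[B_0]\ge e^{-CJ\ln n}$. On $B_0$,
\begin{equation}\label{eq:B0}
\norm{f-f_--\theta_{j_*}e_{j_*}}_2^2\lesssim J/n .
\end{equation}
Note that $J\ln n=o(nr^2)$, because $p<1-2\gamma$. The event $B_0\cap\{j_*\notin S\}$ also has probability at least $e^{-CJ\ln n}$, and on it $\norm{f-f_0}_2\le2r$. This proves (i).

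Now let $B=B_0\cap\{|\zeta_{j_*}-T|\le1\}$. Then $\Pi[B]\ge e^{-\Lambda}$, where
\[
\Lambda=CJ\ln n+n^{tq'}=o(nr^2).
\]
On $B$ we have $|\theta_{j_*}\sin\vartheta-r|\le\sqrt{s_*}$, so \eqref{eq:B0} gives
\[
\norm{f-f_0-\theta_{j_*}\cos\vartheta\,\psi_{l0}}_2^2\lesssim J/n .
\]
As $\psi_{l0}$ vanishes on the design, $\Pi_B|\vv f-\vv f_0|^2=O_P(J)$. Lemma \ref{lem:evidence} and Proposition \ref{prop:structure} therefore apply with this $\Lambda$. Since $\Lambda=o(nr^2)$, with posterior probability $1-o_P(1)$,
\begin{equation}\label{eq:typical}
\norm{f-f_0}_n+\norm{g}_n\le r/4,\qquad w(S)\le nr^2 .
\end{equation}
This proves (ii).

\emph{Step 4: the integrated error.}
Let \eqref{eq:far} hold. Suppose that $f$ satisfies \eqref{eq:typical} and $\norm{f-f_0}_2\le n^\kappa$. The level $l$ part of $v$ has norm at most that of the level $l$ part of $f$, hence at most $r+n^\kappa\le2n^\kappa$. By \eqref{eq:angle},
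\[
v-R^{-1}v=au+b\psi_{l0},\qquad |a|\le2|\vartheta|n^\kappa=o(r).
\]
On the design we therefore have
\[
v-f_0=(R^{-1}v-f_-)-(r-a)u-f_+,
\]
and the design vector of $R^{-1}v-f_-$ belongs to $V_S$. By \eqref{eq:far} and \eqref{eq:typical},
\[
\frac{r-|a|}{\sqrt2}\le\norm{v-f_0}_n+\norm{f_+}_\infty\le\frac r4+\frac1n .
\]
This is impossible for large $n$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
Put $p=\tau=d/(2\alpha+d)$. The case $q>2p$ is Corollary \ref{cor:sobolev}. If $q=2p$, the proof of that corollary still verifies Assumptions \ref{as:basis} and \ref{as:mass}. The second term of \eqref{eq:upper} is then $(\ln n)^{1/q}\varepsilon_n^{2/q}$. This is $o(\varepsilon_n)$, since $q<2$ and $\varepsilon_n$ decays polynomially. If $q<2p$, apply Theorem \ref{thm:lower} with $\gamma$ small and $\kappa>0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:laws}]
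Assume (a). The hypotheses in (b) give $\tau<1$, so Assumptions \ref{as:basis}, \ref{as:tails} and \ref{as:noise} hold for any $q\in(2\tau,2)$. The density $\Psi$ is positive, $\sum_j\theta_j^2<\infty$ almost surely, and $f_0$ lies in the closed span of the $e_j$. Hence every $L^2$ ball around $f_0$ has positive prior mass. Assumption \ref{as:mass} then holds for some $\varepsilon_n\to0$, and Theorem \ref{thm:main} gives (b).

Suppose that (a) fails at some $q<2$. If $\Psi$ has all moments, take $p=\tau\in(q/2,1)$. If not, then (a) fails at every $q>0$. In that case take $p=\tau$ so small that the moment of order $\nu_0$ is finite, and then take $q<2p$. In both cases Theorem \ref{thm:lower} applies with $\gamma$ small and $\kappa>0$.

The resulting kernel is bounded and satisfies \eqref{eq:kernel} with every embedding exponent in $(p,1]$, by the Sobolev embedding. The function $f_0$ is bounded and lies in $\Hbb^\beta$ for some $0<\beta\le\min(p,1-p)$. With an embedding exponent in $(p,p+\beta)$, all hypotheses of \cite[Theorem 1]{Ros25} hold. So (b) fails.
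\end{proof}

Theorem \ref{thm:bounded} needs a restricted isometry property in which very high frequencies may occur. We adapt the argument of \cite{RV08}, which combines Maurey's empirical method with Dudley's bound; see \cite{RW16} for weighted versions. With the weights below, no factor involving the logarithm of the largest frequency appears.

\begin{lemma}\label{lem:rip}
Suppose that $\sup_j\norm{e_j}_\infty<\infty$, and put $H=n/\ln^5n$ and $\ell_j=\ln(ej)$. With probability tending to one, $\norm{\sum_jc_je_j}_n^2\ge b_-|c|^2/2$ for every $c$ with $\sum_{j:c_j\ne0}\ell_j\le H$.
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the set of such $c$ with $|c|\le1$; it involves finitely many indices. Put $v_c=\sum_jc_je_j$. Fix the design, and let $\mathcal H(t)$ be the logarithm of the covering number of $\mathcal T$ at radius $t$ for $\varrho(c,c')=\max_i|v_c(x_i)-v_{c'}(x_i)|$. On $\mathcal T$ we have $\sum_j\sqrt{\ell_j}|c_j|\le\sqrt H$, so the diameter is $O(\sqrt H)$.

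The number of possible supports is at most $e^{2H}\prod_j(1+e^{-2\ell_j})\lesssim e^{2H}$, and each has at most $H$ elements. A volume bound on each support gives $\mathcal H(t)\lesssim H\ln(CH/t)$ for $t\le1$.

For larger radii, fix $0<u\le\sqrt H$ and $c\in\mathcal T$, and put $k=H/u^2\ge1$. Deleting the coordinates with $\ell_j>k$ moves $c$ by at most $C\sqrt{H/k}=Cu$ in $\varrho$. Round each remaining $c_j$, independently and without bias, to an adjacent multiple $h_jz_j$ of $h_j=u\sqrt{\ell_j/k}\le u$, with $z_j\in\mathbb Z$. Then
\[
\sum_j\operatorname{Var}(h_jz_j)\le\sum_jh_j|c_j|\le u^2,\qquad \EE\sum_j\ell_j|z_j|=\sum_j\frac{\ell_j|c_j|}{h_j}\le k .
\]
By Bernstein's inequality and a union bound over the design points, the rounding moves $c$ by at most $Cu\ln n$ with probability above $1/2$. By Markov's inequality, some such outcome also has $\sum_j\ell_j|z_j|\le2k$. The number of integer sequences with this property is at most $e^{4k}\prod_j\sum_{z\in\mathbb Z}e^{-2\ell_j|z|}\lesssim e^{4k}$. Hence $\mathcal H(Cu\ln n)\lesssim H/u^2$. The two entropy bounds give
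\[
\int_0^\infty\sqrt{\mathcal H(t)}\,dt\lesssim\sqrt H\ln^2n .
\]

Let $\Gamma=\sup_{c\in\mathcal T}\big|\norm{v_c}_n^2-\norm{v_c}_2^2\big|$, a bounded random variable. For $c,c'\in\mathcal T$,
\[
\sum_i\big(v_c(x_i)^2-v_{c'}(x_i)^2\big)^2\le4n(b_++\Gamma)\,\varrho(c,c')^2 .
\]
Symmetrisation and Dudley's entropy bound \cite[Chapters 2 and 3]{GN16} yield
\[
\EE_0\Gamma\lesssim\sqrt{H/n}\,\ln^2n\,\sqrt{b_++\EE_0\Gamma}=(\ln n)^{-1/2}\sqrt{b_++\EE_0\Gamma}.
\]
So $\EE_0\Gamma\to0$, and the lemma follows by homogeneity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
Put $\Lambda=n\varepsilon_n^2$. By Lemma \ref{lem:prior}(b), $\Pi[w>C\Lambda]<e^{-\Lambda}$ for large $C$. So we may choose the sequence $\theta^*$ in \eqref{eq:ref} with $w^*\le C\Lambda$. The support of $\Delta$ is contained in $\{1,\dots,J\}\cup S\cup S^*$, whence
\[
\sum_{j:\Delta_j\ne0}\ln(ej)\le(1+\ln J)(J+w+w^*).
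\]
By Lemma \ref{lem:evidence} and Proposition \ref{prop:structure}, $Qw=O_P(\Lambda)$. Since $\Lambda\ln n=o(H)$, the right-hand side is at most $H$ with posterior probability $1-o_P(1)$. For such $f$, Lemma \ref{lem:rip} and \eqref{eq:ref} give
\[
\norm{f-f_0}_2\lesssim\norm{f-f_0}_n+\norm{g}_n+\norm{h}_n+\varepsilon_n .
\]
Proposition \ref{prop:structure}, \eqref{eq:ref} and Markov's inequality complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cauchy}]
The coefficients of $f_0$ satisfy $\sum_jj^{2s/d}\theta_{0j}^2<\infty$. Let $L=\lceil(n/\ln^2n)^{d/(2s+d)}\rceil$. On a fixed bounded interval the density of $\theta_j$ is at least $ce^{-\ln^2j}$. So the event that $|\theta_j-\theta_{0j}|\le n^{-1/2}$ for all $j\le L$ has probability at least $e^{-CL\ln^2n}$. The independent event that $|\theta_j|\le j^{-1/2-s/d}$ for all $j>L$ has probability at least $1-\sum_{j>L}j^{1/2+s/d}e^{-\ln^2j}\to1$. On their intersection,
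\[
\norm{f-f_0}_2^2\lesssim L/n+L^{-2s/d}.
\]
Hence a large multiple of $(\ln^2n/n)^{s/(2s+d)}$ satisfies Assumption \ref{as:mass} for every $p\le d/(2s+d)$. Choose such a $p=\tau$ small enough that $\nu_0\le1/2$ in \eqref{eq:nu}. The sequence $j^{1/(2p)}e^{-\ln^2j}$ is bounded, so $\sup_j\Pi|Z_j|^{\nu_0}<\infty$, and Theorem \ref{thm:bounded} applies.
\end{proof}

\end{document}
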